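\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\group}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dist}{\operatorname{dist}}

\title{The generalized method of moments at singular parameters, with application to multi-reference alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The generalized method of moments (GMM) with inverse covariance weighting is known to be optimal at regular parameters, also in models with a group symmetry. This paper determines how much of this optimality remains without regularity. We first prove that, for any continuous moment map and at any parameter, the local asymptotic root mean squared error of the GMM, in the metric of the moments, is at most four times that of the best estimator under the same moment conditions. The constant four cannot be improved. We then prove that the classical optimal weighting theorem holds for all covariances if and only if the tangent cone of the set of moments is a subspace or half of one. We apply the results to multi-reference alignment with symmetric signals and with missing translations.
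\end{abstract}

\section{Introduction}
In multi-reference alignment (MRA), a signal $x\in\R^L$ is observed through
\begin{equation}\label{mra}
y_i=R_{s_i}x+\varepsilon_i,\qquad i=1,\ldots,N.
\end{equation}
Here $R_s$ is the cyclic shift by $s$ places, the shifts are independent with an unknown law $\rho$, and the noise is i.i.d.\ $\mathcal N(0,\Sigma)$ with known $\Sigma\succ0$. Only the orbit of $x$ under shifts can be recovered. The model is a standard test case for cryo-electron microscopy (cryo-EM), where rotations replace the shifts.

Two moments generically determine the orbit~\cite{abbe}. The \emph{generalized method of moments} (GMM) fits them by weighted least squares. Hansen~\cite{hansen} showed that the best weighting matrix is the inverse covariance $S^{-1}$ of the empirical moments, and Chamberlain~\cite{chamberlain} showed that no estimator makes better use of the moment conditions. Abas, Bendory and Sharon~\cite{abs} carried Hansen's theorem over to parameters that are identified up to a group action.

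Their result needs an interior parameter and a Jacobian of full column rank. This rules out continuous groups, symmetric signals, and distributions $\rho$ with a zero entry. The first restriction can be removed by asking for full rank only transversally to the orbit~\cite{shapiro,mallik,bbe}. Under that condition, Balanov, Bendory and Edidin~\cite{bbe} also proved that the GMM approaches the efficiency of maximum likelihood at high noise levels. Less is known when the parameter is singular on the orbit space itself. Dovonon and Hall~\cite{dh} and Kruiniger~\cite{kruiniger} analyze a rank deficiency of one. Closest to the present work, Freyberger and Kappenberg~\cite{fk} study the choice of weights under linear inequality constraints. They show that $S^{-1}$ is pointwise optimal when one inequality binds, obtain a minimax property for two, and give counterexamples when several interact.

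This work treats arbitrary singularities. Theorem~\ref{thm:minimax} shows that the local minimax risk of the GMM with weight $S^{-1}$ is never more than $16$ times the smallest possible risk, and that $16$ is sharp. It requires neither smoothness, nor identification, nor a rank condition. Theorem~\ref{thm:weights} lists the local geometries for which the pointwise optimality statement of~\cite{hansen,abs} is true.

Section~\ref{sec:gmm} sets up the estimator, and Section~\ref{sec:large} states the two theorems. Section~\ref{sec:mra} applies them to models with symmetry. All proofs are in the appendix.

\section{The Generalized Method of Moments}\label{sec:gmm}
\subsection{The estimator}
Let $T(y)\in\R^q$ be a vector of statistics, such as the distinct entries of $y$ and $yy^T$, and let $m(\theta)$ be its mean under the parameter $\theta\in\Theta\subset\R^d$. We use the moment function $f(\theta,y)=m(\theta)-T(y)$, which is the form adopted in~\cite{abs}. Write $\|v\|_W^2=v^TWv$ and $\bar T_N=\frac1N\sum_iT(y_i)$. The GMM estimator is any measurable choice of
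\[
\hat\theta_N\in\arg\min_{\theta\in\Theta}\|m(\theta)-\bar T_N\|^2_{W_N}.
\]
It \emph{has weight} $W$ if $W_N\overset{p}{\to}W$, where $W$ is positive definite (PD). The following is our only standing assumption.

\begin{assumption}\label{as:basic}
The set $\Theta$ is compact and $m$ is continuous. The observations are i.i.d.\ with law $P$, under which $T(y)$ has mean $m_0=m(\theta_0)$ and a finite PD covariance $S$.
\end{assumption}

\subsection{Measuring the error}
At a singular parameter, different coordinates of $\hat\theta_N$ may converge at different rates. We therefore measure errors through the fitted moments $m(\hat\theta_N)$. When the moments separate orbits, $\|m(\theta)-m(\theta')\|_{S^{-1}}$ is a metric on the orbit space. Section~\ref{sec:mra} translates the results back to the parameter.

\section{Large Sample Properties}\label{sec:large}
We write $\M=m(\Theta)$, $\M_N=\sqrt N(\M-m_0)$ and $Z_N=\sqrt N(\bar T_N-m_0)$, and let $Z\sim\mathcal N(0,S)$. For a closed set $D$, let $\Pi_D^W(z)$ be the point of $D$ nearest to $z$ in the norm $\|\cdot\|_W$. It is unique wherever the Lipschitz distance function is differentiable, hence for almost every $z$. For closed sets, $D_N\to D$ means that $\dist(z,D_N)\to\dist(z,D)$ for all $z$.

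\subsection{GMM at a regular parameter}
Suppose that $m$ is invariant under a group $\group$ and identifies the orbit of an interior point $\theta_0$. Let $G_0$ be the Jacobian of $m$ at $\theta_0$. The main result of~\cite{abs} states that, under standard regularity conditions, there are $a_N\in\group$ such that $\sqrt N(a_N\hat\theta_N-\theta_0)$ is asymptotically normal with covariance
\begin{equation}\label{sandwich}
(G_0^TWG_0)^{-1}G_0^TWSWG_0(G_0^TWG_0)^{-1},
\end{equation}
and that $W=S^{-1}$ minimizes this matrix in the positive semidefinite order.

For a linear action, invariance gives $G_0h=G_0$ for every $h\in\group$ that fixes $\theta_0$. Thus, \eqref{sandwich} is undefined as soon as $\theta_0$ has a nontrivial symmetry.

\subsection{GMM at an arbitrary parameter}
As in~\cite{chamberlain}, we compare estimators over small perturbations of $P$ that respect the moment conditions. Let $\{P_\mu\}$, for $\mu\in\R^q$ near $m_0$, be a family with $P_{m_0}=P$ and $\E_\mu T=\mu$ that is differentiable in quadratic mean at $m_0$ with score $S^{-1}(T-m_0)$. This is the usual least favorable family, and it always exists (Appendix~\ref{ap:pre}). For an estimator $\hat\mu=(\hat\mu_N)$, define the \emph{local minimax risk}
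\[
\risk(\hat\mu)=\lim_{b\to\infty}\ \limsup_{N\to\infty}\ \sup_{\substack{\mu\in\M\\ \sqrt N\|\mu-m_0\|_{S^{-1}}\le b}}\E_\mu\min\big\{N\|\hat\mu_N-\mu\|_{S^{-1}}^2,\,b\big\}.
\]
Let $\risk_*$ be the infimum of $\risk(\hat\mu)$ over all estimators. These may use the entire sample, may depend on $P$, and may take values outside $\M$. In particular, they include the GMM with any weights. Let $\risk_{\rm GMM}$ be the risk of $m(\hat\theta_N)$ with weight $S^{-1}$.

If $\M_N$ converges, its limit $C$ is a closed cone, called the \emph{tangent cone}. The tangent cone exists whenever $m$ is polynomial and $\Theta$ is semialgebraic~\cite[Lemma~3.3]{drton}.

\begin{theorem}[Efficiency at every parameter]\label{thm:minimax}
Under Assumption~\ref{as:basic}:
\begin{enumerate}[label=\Alph*.]
\item \textnormal{(Universal bound)} $\risk_{\rm GMM}\le16\,\risk_*$.
\item \textnormal{(Sharpness)} For every $K<16$ there is a model, with semialgebraic $\Theta$ and linear $m$, in which $\risk_{\rm GMM}>K\risk_*$.
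\item \textnormal{(Convex case)} If the tangent cone $C$ exists and is convex, then $\risk_{\rm GMM}=\risk_*=\dim\operatorname{span}C$.
\end{enumerate}
\end{theorem}

Parts A and B are the main contribution. Part C, which contains the regular case, follows by standard arguments. The choice of weight matters in part A: if $S^{1/2}WS^{1/2}$ has condition number $\kappa$, then the equality case of the Kantorovich inequality gives a line $C$ on which the weight $W$ loses the factor $(1+\kappa)^2/(4\kappa)$.

Entropy methods in the style of~\cite{birge} lead to comparisons of this kind with unspecified constants. The exact constant comes from Lemma~\ref{lem:corr}, which bounds the correlation of a random vector with a Gaussian vector by an integral of its minimum mean squared error. Related comparisons, up to universal constants, appear in the work of Liu~\cite{liu} and Zadik~\cite{zadik} on majorizing measures. Our proof of the lemma uses an interpolation in the spirit of stochastic localization~\cite{eldan} and of the entropic Kneser--Poulsen theorem of Aishwarya and Li~\cite{al}.

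\subsection{When is there an optimal weighting matrix?}
Suppose now that the tangent cone $C$ exists. By an argument going back to Chernoff~\cite{chernoff}, recalled in Lemma~\ref{lem:limit}, the GMM with weight $W$ satisfies $\sqrt N(m(\hat\theta_N)-m_0)\overset{d}{\to}\Pi_C^W(Z)$. Its asymptotic mean squared error matrix is
\[
V(W)=\E\big[\Pi_C^W(Z)\,\Pi_C^W(Z)^T\big].
\]
We call $W$ \emph{optimal for} $S$ if $V(W)\preceq V(W')$ for every PD matrix $W'$. At a regular parameter, $V(W)$ is~\eqref{sandwich} multiplied by $G_0$ on the left and by $G_0^T$ on the right, so this is exactly the notion used in~\cite{abs}. A \emph{half-subspace} is a set $\{c\in E:\ell^Tc\ge0\}$, where $E$ is a subspace and $\ell\in E\setminus\{0\}$.

\begin{theorem}[Optimal weighting]\label{thm:weights}
Let $C\subset\R^q$ be any closed cone.
\begin{enumerate}[label=\Alph*.]
\item \textnormal{(Sufficiency)} If $C$ is a subspace or a half-subspace, then $S^{-1}$ is optimal for every $S$.
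\item \textnormal{(Necessity)} Otherwise, there is a closed, nowhere dense set $\mathcal W$ of PD matrices, depending only on $C$, such that no $W\notin\mathcal W$ is optimal for any $S$. The set $\mathcal W$ has measure zero if $C$ is semialgebraic. It is empty if $C$ is a finite union of closed convex cones.
\end{enumerate}
\end{theorem}

Part A is essentially known~\cite{hansen,fk}; the new statement is part B. Its proof shows that a certain divergence of $W\mapsto V(W)$ is a nonnegative measure, produced entirely by the jumps of the projection. Jump terms of a similar nature occur in Stein's formula for discontinuous estimators~\cite{tibshirani}.

The failure in part B can be large. Take $C=[0,\infty)^q$, $S=I$ and $u=q^{-1/2}(1,\ldots,1)^T$. Then $u^TV(I)u\ge q/(2\pi)$, whereas $W=uu^T+I/q$ gives $u^TV(W)u\le\E\|Z\|_W^2=2$. Hence, pointwise optimality does not survive even up to a constant, in contrast to Theorem~\ref{thm:minimax}.

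\section{Application to MRA and cryo-EM}\label{sec:mra}
In this section $T(y)$ consists of distinct nonconstant monomials. Under Gaussian noise $y$ has a positive density, so $S$ is PD. We let $a_N$ minimize $\|a\hat\theta_N-\theta_0\|$ over $a\in\group$.

\subsection{Symmetric signals}
Let $\group\subset O(d)$ be compact, let $H$ be the stabilizer of $\theta_0$, and let $\V$ be the normal space to the orbit at $\theta_0$. Decompose $\V=\V_0\oplus\V_1$ orthogonally, where $\V_0$ consists of the vectors fixed by $H$. Thus, $\V_1$ contains the perturbations that break the symmetry. The aligned error lies in $\V$, and we write it as $a_N\hat\theta_N-\theta_0=u_N+v_N$ with $u_N\in\V_0$ and $v_N\in\V_1$. Put $\Gamma(v)=\int_H(hv)(hv)^T\,dh$, so that $\tr\Gamma(v)=\|v\|^2$.

\begin{corollary}\label{cor:sym}
Suppose that $\Theta$ is invariant, that $\theta_0$ is interior, and that the entries of $m$ generate the algebra of invariant polynomials. Then the tangent cone exists, and $\sqrt N(u_N,\Gamma(v_N))$ converges in distribution to the image of $\Pi_C^W(Z)$ under a fixed linear map that is injective on $\operatorname{span}C$. Moreover:
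\begin{enumerate}[label=\Alph*.]
\item $S^{-1}$ is optimal for every $S$ if and only if $\V_1$ is zero or an irreducible real representation of $H$.
\item If $\V_1$ is a sum of two or more pairwise non-isomorphic irreducible representations, then no weight is optimal, and yet $\risk_{\rm GMM}=\risk_*$.
\end{enumerate}
\end{corollary}

The hypothesis on $m$ holds when the group elements are uniformly distributed and sufficiently many moments are used~\cite{bandeira}. Consider~\eqref{mra} in this setting, with a signal of minimal period $L/k$, where $k\ge2$. Then $\V_1$ consists of $L/k$ copies of the zero-sum part of the regular representation of $\mathbb Z_k$. This is irreducible only if $L=k\le3$. Therefore, for $L\ge4$, every periodic signal falls under Theorem~\ref{thm:weights}-B.

\subsection{MRA with missing translations}
Next we take the model of~\cite{abs}, with $\theta=(x,\rho)$ and two moments. Here $\Theta$ is the product of a centered ball, which contains the true signal in its interior, and the probability simplex.

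\begin{corollary}\label{cor:mra}
Suppose that $x$ has no vanishing Fourier coefficient and that no nontrivial shift fixes $\rho$. Then $\risk_{\rm GMM}=\risk_*=2L-1$. If $\rho$ has at most one zero entry, $W=S^{-1}$ minimizes the second moment matrix of the limit law of $\sqrt N(a_N\hat\theta_N-\theta_0)$. If $\rho$ has two or more zero entries, no PD weight minimizes it.
\end{corollary}

\subsection{Cryo-EM}
In the band-limited cryo-EM model of~\cite{abs}, the moments are polynomials in the coefficients of the volume and of the distribution of rotations. On a compact semialgebraic parameter set, both theorems therefore apply. In particular, Theorem~\ref{thm:minimax}-A covers molecules with any point-group symmetry. Whether the moments identify the molecule is a separate question, which we do not address.

\section{Discussion}
The two classical optimality properties of the weight $S^{-1}$ behave differently at singular parameters. Pointwise optimality for all covariances holds only for subspaces and half-subspaces. Minimax optimality holds everywhere, up to the sharp factor four in root mean squared error.

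Theorem~\ref{thm:minimax} measures efficiency relative to the chosen moment conditions. It is not a comparison with maximum likelihood in the Gaussian model, and it would be interesting to obtain such a comparison by combining it with~\cite{bbe}. We also do not know whether $\mathcal W$ in Theorem~\ref{thm:weights} can be taken empty for every cone.

\appendix
\subsection{Preliminaries}\label{ap:pre}
\begin{lemma}\label{lem:limit}
Suppose that, along a subsequence, $\M_N\to D$, $W_N\overset{p}{\to}W\succ0$, and $Z_N\overset{d}{\to}\xi$, where $\xi$ has a density. Then $p_N:=\sqrt N(m(\hat\theta_N)-m_0)\overset{d}{\to}\Pi_D^W(\xi)$ along that subsequence.
\end{lemma}
\begin{proof}
The vector $p_N$ is a $W_N$-nearest point to $Z_N$ in $\M_N$. Since $0\in\M_N$, the triples $(Z_N,W_N,p_N)$ are tight. Along any weakly convergent subsequence, Skorokhod's representation lets us assume almost sure convergence to some $(\xi,W,p)$. Then $p\in D$. Every $c\in D$ is a limit of points of $\M_N$, so $\|\xi-p\|_W\le\|\xi-c\|_W$. The nearest point is almost surely unique, which identifies $p$.
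\end{proof}

To construct $\{P_\mu\}$, take the density with respect to $P$ proportional to $1+\tanh(\lambda^T(T-m_0))$, as in~\cite[Example~25.16]{vdv}. By dominated convergence, this family is differentiable in quadratic mean at $\lambda=0$ with score $T-m_0$, and the mean of $T$ is a $C^1$ function of $\lambda$ with derivative $S$ at zero. The inverse function theorem lets us use this mean as the parameter.

If $h_N\to h$ and $\mu_N=m_0+h_N/\sqrt N$, then~\cite[Theorem~7.2]{vdv} gives, under $P$,
\begin{equation}\label{lan}
\log\frac{dP_{\mu_N}^{\otimes N}}{dP^{\otimes N}}=h^TS^{-1}Z_N-\tfrac12\|h\|_{S^{-1}}^2+o_p(1).
\end{equation}
By contiguity and Le Cam's third lemma, under $P_{\mu_N}$ we have $W_N\overset{p}{\to}W$ and $Z_N\overset{d}{\to}h+Z$.

\subsection{A correlation inequality}
Here $Z,Z',Z_1,Z_2$ are standard Gaussian vectors, and the last three are independent of everything else. We write $\mmse(X|Y)=\E\|X-\E[X|Y]\|^2$, and $I(X;Y)$ for mutual information. We use two known results.
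\begin{itemize}
\item The I-MMSE identity~\cite{gsv}: if $\E\|X\|^2<\infty$, then $\frac{d}{ds}I(X;\sqrt sX+Z')=\frac12e_X(s)$, where $e_X(s):=\mmse(X|\sqrt sX+Z')$. It can also be applied conditionally on variables that, together with $X$, are independent of $Z'$.
\item The Brascamp--Lieb inequality~\cite{bl}: a density $e^{-\psi}$ with $\nabla^2\psi\succeq aI$, $a>0$, has covariance at most $I/a$.
\end{itemize}

\begin{lemma}\label{lem:channel}
Let $X$ take finitely many values in $\R^q$, and let $\psi$ be smooth and convex. Suppose that, given $X=x$, the vector $U$ has density proportional to $\exp(x^Tu-\frac12\|u\|^2-\psi(u))$. Then $I(X;U)\le I(X;X+Z')$.
\end{lemma}
\begin{proof}
For $t,s\ge0$, put $Y=\sqrt t\,U+Z_1$, $Y'=\sqrt s\,X+Z_2$ and $J(t,s)=I(X;Y,Y')$. From $J=I(X;Y)+I(X;Y'|Y)$ we get
\[
2\,\partial_sJ=\mmse(X|Y,Y').
\]
Given $U$, the vector $Y$ is independent of $(X,Y')$. Hence $J=I(X;Y')+I(U;Y|Y')-I(U;Y|X,Y')$, and
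\[
2\,\partial_tJ=\mmse(U|Y,Y')-\mmse(U|X,Y,Y')=\mmse\big(\E[U|X,Y]\,\big|\,Y,Y'\big).
\]
The last step is Pythagoras' identity together with $\E[U|X,Y,Y']=\E[U|X,Y]$.

We have $\E[U|X,Y]=F_Y(X)$, where $F_y(x)$ is defined, for all $x\in\R^q$, as the mean of the density proportional to
\[
\exp\big((x+\sqrt t\,y)^Tu-\tfrac{1+t}2\|u\|^2-\psi(u)\big).
\]
The Jacobian of $F_y$ is the covariance of this density, so $F_y$ is $(1+t)^{-1}$-Lipschitz. Estimating $F_Y(X)$ by $F_Y(\E[X|Y,Y'])$ gives
\[
\partial_tJ\le(1+t)^{-2}\,\partial_sJ .
\]
Both partial derivatives are bounded, so $J$ is Lipschitz and differentiable almost everywhere. Thus, $t\mapsto J(t,c+(1+t)^{-1})$ is nonincreasing for almost every $c>0$, and by continuity for $c=0$. It follows that
\[
I(X;U+Z_1/\sqrt t)\le J\big(t,(1+t)^{-1}\big)\le J(0,1)=I(X;X+Z').
\]
Let $t\to\infty$ and use the lower semicontinuity of mutual information under weak convergence.
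\end{proof}

\begin{lemma}\label{lem:corr}
If $X$ takes finitely many values and is coupled with $Z$ in any way, then
\[
\E[Z^TX]\le\frac12\int_0^\infty\frac{e_X(s)}{\sqrt s}\,ds .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $X$. For $\epsilon\ge0$, consider the entropic transport problem
\[
\phi(\epsilon)=\sup\big\{\E[Z^TX]-\epsilon I(X;Z)\big\},
\]
where the supremum is over all couplings of $\pi$ and $\mathcal N(0,I)$. Since $I(X;Z)$ is at most the entropy of $\pi$, the function $\phi$ is convex and Lipschitz. The independent coupling shows that $\phi\ge0$.

Fix $\epsilon>0$. For $a=(a_x)$ indexed by the support of $\pi$, put
\[
\psi_a(z)=\log\sum_x\pi(x)e^{x^Tz/\epsilon+a_x},\qquad \Psi(a)=\E\psi_a(Z)-\sum_x\pi(x)a_x .
\]
The Gibbs variational principle, applied conditionally on $Z$, gives $\E[Z^TX]-\epsilon I(X;Z)\le\epsilon\Psi(a)$ for every coupling and every $a$. Taking $a=0$ and using Jensen's inequality, we get $\phi(\epsilon)\le\max_x\|x\|^2/(2\epsilon)$, so $\phi(\infty)=0$.

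The function $\Psi$ is unchanged when a constant is added to $a$. On the hyperplane $\sum_x\pi(x)a_x=0$ it is at least $\max_x(a_x+\log\pi(x))$, so it has a minimizer $a$. The first-order condition says that the kernel
\[
\Pr(X=x\,|\,Z=z)=\pi(x)\exp\big(x^Tz/\epsilon+a_x-\psi_a(z)\big)
\]
has marginal $\pi$. This coupling gives equality in the Gibbs principle, and therefore attains $\phi(\epsilon)$. If $I_\epsilon$ is its mutual information, then $-I_\epsilon$ is a subgradient of $\phi$ at $\epsilon$.

Under this coupling, $Z$ given $X=x$ has density proportional to $\exp(x^Tz/\epsilon-\frac12\|z\|^2-\psi_a(z))$, and $\psi_a$ is convex. Lemma~\ref{lem:channel} yields $I_\epsilon\le I(X;X/\epsilon+Z')$. Consequently,
\[
\phi(0)=\int_0^\infty I_\epsilon\,d\epsilon\le\frac12\int_0^\infty\!\!\int_0^{\epsilon^{-2}}e_X(s)\,ds\,d\epsilon=\frac12\int_0^\infty\frac{e_X(s)}{\sqrt s}\,ds.\qedhere
\]
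\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
After a linear transformation of $T$, we may assume that $S=I$. Call a finite set $F\subset\R^q$ \emph{attainable} if $\max_{x\in F}\dist(x,\M_N)\to0$ along some subsequence $N_j$. In that case $tF$ is attainable for every $t>0$, along $\lceil t^2N_j\rceil$. Define
\[
B=\sup\{e_X(1):X\text{ is supported on an attainable set}\}\le q .
\]

\begin{proof}[Proof of part A]
We first show that $\risk_*\ge B$. Let $X$ have law $\pi$ on an attainable set $F$, and work along the corresponding subsequence. For $x\in F$, choose $x_N\in\M_N$ with $x_N\to x$, and let $L_{N,x}$ be the likelihood ratio in~\eqref{lan} for $h_N=x_N$. Given an estimator, let $\hat h_N$ be the projection of $\sqrt N(\hat\mu_N-m_0)$ onto the convex hull of $F$. If $b$ exceeds both $(\operatorname{diam}F)^2$ and $\max_F\|x\|$, then the truncated loss at $x_N$ is at least $\|\hat h_N-x\|^2-o(1)$, uniformly in the data. The supremum in the definition of $\risk$ is thus at least
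\[
\E_P\min_{h\in\operatorname{conv}F}\sum_{x\in F}\pi(x)L_{N,x}\|h-x\|^2-o(1).
\]
The integrand is a nonnegative continuous function of $(L_{N,x})_x$, which converges in distribution to $(e^{x^TZ-\|x\|^2/2})_x$. By the portmanteau theorem, the lower limit is at least $e_X(1)$. This proves $\risk_*\ge B$.

Next, let $X$ be supported on an attainable set, let $c\in\R^q$, and put $\sigma^2=\E\|X-c\|^2$. Since $\sqrt sX$ is also supported on an attainable set, $e_X(s)\le\min\{\sigma^2,B/s\}$. Lemma~\ref{lem:corr} gives, for every coupling,
\begin{equation}\label{width}
\E[Z^T(X-c)]\le\frac12\int_0^\infty\min\{\sigma^2,B/s\}\frac{ds}{\sqrt s}=2\sqrt{B\,\E\|X-c\|^2}.
\end{equation}

Now fix $b$. Choose a subsequence and points $h_N\in\M_N$, with $\|h_N\|\le b$, that realize the upper limit in the definition of $\risk_{\rm GMM}$. By the Arzel\`a--Ascoli theorem for distance functions, we may assume that $\M_N\to D$ for a closed set $D$, and that $h_N\to c\in D$. By Appendix~\ref{ap:pre}, the upper limit equals
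\[
\E\min\{\|X-c\|^2,b\},\qquad X=\Pi_D^I(c+Z).
\]
The inequality $\|c+Z-X\|\le\|Z\|$ reads $\|X-c\|^2\le2Z^T(X-c)$. In particular, $X$ is square integrable, so it is an $L^2$ limit of random vectors with finitely many values in $D$. Every finite subset of $D$ is attainable, and hence~\eqref{width} holds for $X$. We conclude that
\[
\E\|X-c\|^2\le4\sqrt{B\,\E\|X-c\|^2}.
\]
Thus, $\risk_{\rm GMM}\le16B\le16\risk_*$.
\end{proof}

When the tangent cone exists, Appendix~\ref{ap:pre} and monotone convergence in $b$ also give
\begin{equation}\label{conerisk}
\risk_{\rm GMM}=\sup_{c\in C}\E\|\Pi_C^I(c+Z)-c\|^2 .
\end{equation}

\begin{proof}[Proof of part B]
Fix $\gamma,\delta\in(0,1)$ and an integer $k$. We let $n\to\infty$ and put $\lambda=\sqrt{2\log n}$. In $\R^{1+kn}$, with standard basis $e_0$ and $e_{j,i}$ for $1\le j\le k$, $1\le i\le n$, set
\[
F=\Big\{\sum_{j=1}^k\gamma^je_{j,i_j}:1\le i_1,\ldots,i_k\le n\Big\},\qquad
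C=\big\{t(e_0+\delta x):t\ge0,\ x\in F\cup\{0\}\big\}.
\]
Let $\Theta$ be the intersection of $C$ with the unit ball, $m(\theta)=\theta$, $T(y)=y$, $\theta_0=0$ and $P=\mathcal N(0,I)$. The tangent cone is $C$. Write $A_1=\sum_j\gamma^j$ and $A_2=\sum_j\gamma^{2j}$.

To bound the GMM from below, put $\tau=2(1-\delta)\lambda A_1/A_2$ and $c=(\tau/\delta)e_0$. Then $c+\tau x\in C$ for $x\in F$. Since $\max_{x\in F}Z^Tx=(1+o_p(1))\lambda A_1$,
\[
\min_{x\in F}\|Z-\tau x\|^2-\|Z\|^2=-2\tau\lambda A_1(\delta+o_p(1))\overset{p}{\to}-\infty .
\]
The squared distance from $c+Z$ to the ray through $e_0$ is at least $\|Z\|^2-(e_0^TZ)^2$. With probability tending to one, the projection therefore lies on another ray. Each other ray is at squared distance $\tau^2A_2/(1+\delta^2A_2)$ from $c$. By~\eqref{conerisk},
\[
\risk_{\rm GMM}\ge(1-o(1))\,\frac{4(1-\delta)^2A_1^2}{A_2(1+\delta^2A_2)}\,\lambda^2 .
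\]

As a competitor we use hard thresholding~\cite{dj}. Keep the $e_0$ coordinate of $Z_N$, and set each other coordinate to zero unless its modulus exceeds $(1+\delta)\lambda$. Use the result as the estimate of $\sqrt N\mu$. The rule is almost everywhere continuous, so its risk $\risk$ is at most its largest Gaussian risk over $C$. A thresholded coordinate with mean zero contributes $o(1/n)$. One with mean $u>0$ contributes at most $1+u^2\Pr(u+\xi\le(1+\delta)\lambda)$, where $\xi\sim\mathcal N(0,1)$. For $u>(1+2\delta)\lambda$, this is at most $1+(1+2\delta)^2/\delta^2$ by Chebyshev's inequality. The remaining nonzero means form a geometric sequence with ratio $\gamma$, bounded by $(1+2\delta)\lambda$. Hence,
\[
\risk_*\le\frac{(1+2\delta)^2}{1-\gamma^2}\,\lambda^2+O_{k,\delta}(1).
\]
Let $n\to\infty$, then $\delta\to0$, then $k\to\infty$. Since $A_1^2/A_2\to(1+\gamma)/(1-\gamma)$, the ratio of the two bounds tends to $4(1+\gamma)^2$. This approaches $16$ as $\gamma\to1$.
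\end{proof}

\begin{proof}[Proof of part C]
Let $E=\operatorname{span}C$. Projection onto $C$ is a contraction that factors through $\Pi_E^I$, so~\eqref{conerisk} is at most $\dim E$. The cone has interior in $E$, so every finite subset of $E$ has a translate in $C$. Since $e_X$ is translation invariant, $B$ is the supremum of the Bayes risks of finitely supported priors for an unrestricted normal mean in $E$. This is the classical minimax risk $\dim E$. Finally, $B\le\risk_*\le\risk_{\rm GMM}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}
\begin{proof}[Proof of part A]
For a subspace, this is the Gauss--Markov theorem. For a half-subspace, let $E'=E\cap\ell^\perp$. The projection equals $\Pi_E^W(z)$ when $\ell^T\Pi_E^W(z)\ge0$, and $\Pi_{E'}^W(z)$ otherwise. The map $z\mapsto-z$ exchanges these two events up to a null set, and preserves the outer products of the two linear projections. Thus, $V(W)$ is the average of the corresponding matrices for $E$ and $E'$, and $S^{-1}$ minimizes both.
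\end{proof}

For part B, write $p$ for a $W$-nearest point to $z$ in $C$, $r=z-p$, and $\chi(z,W)=\|r\|_W^2$. Since $tp\in C$ for all $t\ge0$,
\begin{equation}\label{orth}
p^TWr=0,\qquad z^TWr=\chi,\qquad\|p\|_W^2=\|z\|_W^2-\chi .
\end{equation}
As a minimum of linear functions, $\chi$ is concave in $W$, with supergradient $rr^T$. By Danskin's theorem, it is differentiable in $W$ when $p$ is unique. We give the symmetric matrices the Frobenius inner product and put $n=q(q+1)/2$.

\begin{lemma}\label{lem:first}
If $I$ is optimal for $S$, then $V(W)-V(I)=o(\|W-I\|)$, and $\E[pr^T+rp^T]=0$ at $W=I$.
\end{lemma}
\begin{proof}
By~\eqref{orth},
\[
\tr\big(W(V(W)-V(I))\big)=\tr(WS)-\E\chi(Z,W)-\tr(WV(I)).
\]
Near $W=I$, the function $\chi(z,\cdot)$ has Lipschitz constant $O(\|z\|^2)$. By dominated convergence, the right side is differentiable at $I$, with gradient $S-\E[rr^T]-\E[pp^T]=\E[pr^T+rp^T]$. The left side is nonnegative and vanishes at $I$. So the gradient is zero and the trace is $o(\|W-I\|)$. Since $V(W)-V(I)\succeq0$, this trace controls its norm.
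\end{proof}

We recall the following facts about functions of locally bounded variation (BV)~\cite[Chapter~3, in particular Theorem~3.96]{afp}. The derivative of a locally bounded BV function $u$ is the sum of a diffuse part $\tilde Du$ and a jump part $(u_+-u_-)\otimes\nu\,\mathcal H^{n-1}$, carried by the jump set with unit normal $\nu$. The two parts are mutually singular. For $\zeta\in C^1$, the diffuse part for $\zeta(u)$ is $\nabla\zeta(u)\tilde Du$, with $u$ understood as its approximate limit, and the jump part is $(\zeta(u_+)-\zeta(u_-))\otimes\nu\,\mathcal H^{n-1}$. Also, the gradient of a concave function is BV.

For a field $X(W)$ of symmetric matrices, define the distribution
\[
\mathcal DX=\sum_{i,j,k,l}W_{ik}W_{jl}\,D_{kl}X_{ij},
\]
where $D_{kl}$ is the derivative in the direction $\frac12(e_ke_l^T+e_le_k^T)$.

\begin{lemma}\label{lem:jump}
For each $z$, the map $W\mapsto p$ is BV on the PD matrices, and $\mathcal D(pp^T)$ is the nonnegative measure
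\[
\frac{\|p_+-p_-\|_W^4}{2\,\|r_+r_+^T-r_-r_-^T\|_{\rm F}}\;\mathcal H^{n-1}
\]
restricted to the jump set of $p$.
\end{lemma}
\begin{proof}
If $z\in C$, then $p$ is constant. Otherwise $\chi>0$, and~\eqref{orth} gives $r=(rr^T)Wz/\chi$. Thus, $rr^T$ determines $r$, and $r=(\nabla\chi)Wz/\chi$ for almost every $W$. It follows that $r$ and $p$ are BV. The approximate limits and one-sided limits of $p$ are again nearest points, so they satisfy~\eqref{orth}.

\emph{Diffuse part.} Let $\partial_\Delta p$ be the density of $\tilde Dp$ in the direction $\Delta$, with respect to $|\tilde Dp|$. Since $D_\Delta\chi=r^T\Delta r$, the symmetry of second derivatives gives
\[
(\Delta'r)^T\partial_\Delta p=(\Delta r)^T\partial_{\Delta'}p\quad\text{for all symmetric }\Delta,\Delta'.
\]
As $r\ne0$, the vectors $\Delta'r$ fill $\R^q$. Therefore $\partial_\Delta p=J\Delta r$ for a symmetric matrix $J$. Differentiating $\chi=r^TWr$ and comparing with $D_\Delta\chi=r^T\Delta r$ gives $r^TW\partial_\Delta p=0$ for all $\Delta$, that is, $JWr=0$. The density of the diffuse part of $\mathcal D(pp^T)$ is then
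\[
\sum_{i,j,k,l}W_{ik}W_{jl}\,p_i(J_{jk}r_l+J_{jl}r_k)=(Wr)^TJWp+\tr(WJ)\,p^TWr=0 .
\]

\emph{Jump part.} The jump part of the Hessian of $\chi$ has density $(r_+r_+^T-r_-r_-^T)\otimes\nu$, which must be symmetric and negative semidefinite. Hence, $\nu$ is the normalization of $r_-r_-^T-r_+r_+^T$. The jump part of $\mathcal D(pp^T)$ has density $\tr((p_+p_+^T-p_-p_-^T)W\nu W)$. By~\eqref{orth}, this equals
\[
\frac{(p_+^TWr_-)^2+(p_-^TWr_+)^2}{\|r_+r_+^T-r_-r_-^T\|_{\rm F}} .
\]
Finally, $\|p_+\|_W=\|p_-\|_W$ gives $p_\pm^TWr_\mp=\|p_\pm\|_W^2-p_+^TWp_-=\frac12\|p_+-p_-\|_W^2$.
\end{proof}

\begin{lemma}\label{lem:tie}
Suppose that some point $z_*$ has a disconnected set of $W_*$-nearest points in $C$. Then $W_*$ is not optimal for any $S$. The set of such matrices $W_*$ is open.
\end{lemma}
\begin{proof}
Change coordinates so that $W_*=I$. Split the nearest points into disjoint nonempty compact sets $K_1,K_2$. By~\eqref{orth}, distinct nearest points have nonparallel residuals. By compactness, there are disjoint compact neighborhoods $B_i$ of $K_i$, a closed ball $U$ about $z_*$ that misses $C$, and $\kappa\in(0,1)$ with two properties. First, for $z\in U$ and $W$ near $I$, all nearest points lie in $B_1\cup B_2$. Second, for $z\in U$ and $c_i\in B_i$, the squared cosine of the angle between $z-c_1$ and $z-c_2$ is at most $1-\kappa$.

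Put $\chi_i(z,W)=\min_{c\in C\cap B_i}\|z-c\|_W^2$. The function $g=\log(\chi_1/\chi_2)$ is Lipschitz for $z\in U$ and $W$ near $I$. Moving $z_*$ slightly toward a point of $K_i$ makes that point the unique nearest one. So $g(\cdot,I)$ takes both signs in the interior of $U$. The same then holds for $W$ near $I$, and at a zero of $g(\cdot,W)$ the set of nearest points is disconnected. This proves openness.

Below, $\epsilon$ is small, and $c$ denotes positive constants independent of $\epsilon$ and $z$. Along a bundle of parallel segments, the Lipschitz function $g(\cdot,I)$ passes from below $-c$ to above $c$. By Fubini's theorem,
\[
U_\epsilon=\{z\in U:|g(z,I)|\le\kappa\epsilon/4\}\quad\text{satisfies}\quad\Pr(Z\in U_\epsilon)\ge c\epsilon .
\]
Fix $z\in U_\epsilon$. Let $e$ be the unit vector along a residual that attains $\chi_1(z,I)$, and put $W_1=I-\frac\epsilon2ee^T$. Then
\[
\chi_1(z,W_1)\le(1-\tfrac\epsilon2)\chi_1(z,I),\qquad\chi_2(z,W_1)\ge(1-\tfrac\epsilon2+\tfrac{\kappa\epsilon}2)\chi_2(z,I),
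\]
so $g(z,W_1)\le-\kappa\epsilon/4$. Exchanging the indices gives $W_2$ with $g(z,W_2)\ge\kappa\epsilon/4$. Inside the ball $\mathcal B_\epsilon=\{\|W-I\|_{\rm F}<\epsilon\}$, each of the sets $\{W:p\in B_i\}$ therefore contains a ball of radius $c\epsilon$.

Choose a smooth $\zeta$ equal to one near $B_1$ and to zero near $B_2$. By the relative isoperimetric inequality, $\zeta(p)$ has total variation at least $c\epsilon^{n-1}$ in $\mathcal B_\epsilon$. By the chain rule, this total variation is the $\mathcal H^{n-1}$ measure of the set where $p$ jumps between $B_1$ and $B_2$. On that set, the density in Lemma~\ref{lem:jump} is bounded below.

Let $\eta\ge0$ be smooth, equal to one on $\mathcal B_\epsilon$, supported in $\mathcal B_{2\epsilon}$, and with gradient $O(1/\epsilon)$. Since $\mathcal D(pp^T)\ge0$ for every $z$, Fubini's theorem gives
\[
\langle\mathcal DV,\eta\rangle=\E\langle\mathcal D(pp^T),\eta\rangle\ge c\epsilon^{n-1}\Pr(Z\in U_\epsilon)\ge c\epsilon^n .
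\]
If $I$ were optimal, Lemma~\ref{lem:first} would give
\[
\langle\mathcal DV,\eta\rangle=-\sum_{i,j,k,l}\int\big(V(W)-V(I)\big)_{ij}\,D_{kl}(W_{ik}W_{jl}\eta)\,dW=o(\epsilon^n),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of part B]
Suppose first that $C$ is not convex. Let $\mathcal W$ consist of those $W$ for which every set of nearest points is connected. By Lemma~\ref{lem:tie}, it is closed and contains all optimal weights.

Fix any $W$. By the Bunt--Motzkin theorem, a closed set to which every point has a unique nearest point is convex. So some $z$ has two distinct nearest points $p_1,p_2$. Add to $c\mapsto\|z-c\|_W^2$ a small positive multiple of the squared distance from $c$ to the line through $p_1$ and $p_2$. Up to a constant, the sum is $\|z'-c\|_{W'}^2$, with $W'$ as close to $W$ as we wish. A line meets the boundary of an ellipsoid in at most two points, so the minimizers over $C$ are exactly $p_1$ and $p_2$. Thus, the weights for which some point has exactly two nearest points are dense, and $\mathcal W$ is nowhere dense. If $C$ is semialgebraic, so is this dense set, and its complement has measure zero. If $C$ is a finite union of closed convex cones, every set of nearest points is finite, and so $\mathcal W$ is empty.

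Suppose now that $C$ is convex. We show that no weight is optimal, and by a change of coordinates it suffices to treat $W=I$. Decompose $C=(C\cap-C)\oplus C_1$ orthogonally. The cone $C_1$ contains no line, and $E_1=\operatorname{span}C_1$ has dimension at least two, since $C$ is neither a subspace nor a half-subspace. Both $C_1$ and its dual cone $C_1^*$ in $E_1$ have interior points. They have a common interior point $v$. Otherwise, separation would give $w\ne0$ that is nonnegative on $C_1$ and nonpositive on $C_1^*$, so that $w\in C_1^*$ and $\|w\|^2\le0$.

By Moreau's decomposition, the $E_1$ components of $p$ and $r$ lie in $C_1$ and $-C_1^*$, respectively. Hence, $v^Tp\ge0$ and $v^Tr\le0$. Both inequalities are strict if the $E_1$ component of $z$ lies outside $C_1\cup(-C_1^*)$. These two closed cones meet only at zero, so they cannot cover the connected unit sphere of $E_1$. Therefore $\E[(v^Tp)(v^Tr)]<0$, and Lemma~\ref{lem:first} shows that $I$ is not optimal.
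\end{proof}

\subsection{Proof of Corollary~\ref{cor:sym}}
Invariant polynomials separate the orbits of a compact group. By compactness of $\Theta$, the points of $\M$ near $m_0$ are therefore of the form $m(\theta_0+u+v)$, with small $u\in\V_0$ and $v\in\V_1$. Put $\iota=(u,\Gamma(v))$, so that $\|\iota\|\asymp\|u\|+\|v\|^2$. Averaging the Taylor expansion of $m$ over $H$ removes the terms linear in $v$ and replaces $vv^T$ by $\Gamma(v)$. Thus, for a linear map $\Lambda$,
\[
m(\theta_0+u+v)-m_0=\Lambda\iota+o(\|\iota\|).
\]
The map $\iota$ is $H$-invariant. By the slice theorem, its restriction to a small ball in $\V$ extends to a smooth $\group$-invariant map on $\R^d$. Schwarz's theorem~\cite{schwarz} states that every smooth invariant is a smooth function of the generators of the invariant polynomials. Hence, $\iota=F(m(\theta_0+u+v))$ near zero, with $F$ smooth.

Substituting $(tu,\sqrt t\,v)$ and letting $t\downarrow0$ shows that $DF(m_0)\Lambda$ is the identity on the closed cone $C_0=\V_0\times\Gamma(\V_1)$, and so on its span. It follows that the tangent cone is $C=\Lambda C_0$ and that $DF(m_0)$ is injective on its span. The delta method gives the asserted limit.

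The cone $\Gamma(\V_1)$ consists of positive semidefinite matrices and so contains no line. Consequently, $C_0$ is a subspace or a half-subspace exactly when $\Gamma(\V_1)$ is $\{0\}$ or a ray. If $\V_1$ is irreducible, the symmetric matrix $\Gamma(v)$ commutes with $H$ and is scalar on $\V_1$, which gives a ray. If $\V_1$ is reducible, vectors in two orthogonal invariant subspaces give independent matrices. Part A now follows from Theorem~\ref{thm:weights}.

In part B, Schur's lemma gives $\Gamma(v)=\sum_j\|Q_jv\|^2Q_j/\tr Q_j$, where the $Q_j$ project onto the irreducible summands. So $\Gamma(\V_1)$ is an orthant of dimension at least two, and Theorems~\ref{thm:weights}-B and~\ref{thm:minimax}-C apply. \qed

\subsection{Proof of Corollary~\ref{cor:mra}}
Let a tilde denote the discrete Fourier transform. Up to known terms, the moments are $\tilde x_k\tilde\rho_k$ and $\tilde x_k\overline{\tilde x_l}\tilde\rho_{k-l}$, with $\tilde\rho_0=1$. The hypothesis on $\rho$ says that the support of $\tilde\rho$ generates $\mathbb Z_L$.

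We recall why the orbit is identified~\cite{abbe}. Any pair with the same moments has $\tilde x'_k=\omega_k\tilde x_k$, with $|\omega_k|=1$ and $\omega_0=1$. For $j$ in the support of $\tilde\rho$, the ratio $\omega_k/\omega_{k-j}$ does not depend on $k$. So $\omega$ is a character, $x'$ is a shift of $x$, and the second moment determines $\rho'$.

Now let $(u,w)$, with $\sum_sw_s=0$, lie in the kernel of $G_0$. The diagonal of the second moment gives $\tilde u_k=\mathrm i\varphi_k\tilde x_k$ with real $\varphi_k$, and the first moment gives $\varphi_0=0$. The other entries give
\[
\mathrm i(\varphi_k-\varphi_{k-j})\tilde\rho_j+\tilde w_j=0\quad\text{for all }k,j.
\]
Summing over $k$ yields $w=0$. Then $\varphi$ is invariant under a generating set of shifts, so $\varphi=0$.

Thus, $G_0$ is injective on the directions of the affine hull of $\Theta$. By identification and compactness, $C$ is the image under $G_0$ of the tangent cone of $\Theta$ at $\theta_0$, and $\sqrt N(a_N\hat\theta_N-\theta_0)$ converges to the preimage of $\Pi_C^W(Z)$. If $\rho$ has $b$ zero entries, $C$ is linearly isomorphic to $\R^{2L-1-b}\times[0,\infty)^b$. The claims follow from Theorems~\ref{thm:minimax}-C and~\ref{thm:weights}. \qed

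\end{document}
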